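# Unbounded-Horizon Reachability of Bounded Lipschitz Neural Network Control Loops with Backward Error Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval embedding systems enclose the reachable sets of a neural network control loop, but their boxes can diverge even when the loop is stable. We construct enclosures whose accuracy is guaranteed over an unbounded horizon. We assume that the loop is Lipschitz and stays in a known box when its initial state and velocity are perturbed by at most $\varepsilon$. A deterministic algorithm then returns a union of boxes that contains every reachable state, and contains only states that the perturbed loop can reach.

For fixed state dimension $n$ and plants affine in the disturbance, the algorithm takes $O(\nu\varepsilon^{-2-\delta})$ operations for any $\delta>0$. Here $\nu=O(\varepsilon^{-n})$ is the number of $\varepsilon$-boxes needed to cover the perturbed reachable set. It evaluates the network $O(\nu)$ times, which is worst-case optimal for deterministic methods using point evaluations. One extra state, costing a factor $1/\varepsilon$, gives time-resolved enclosures. Their Hausdorff error is $O(\varepsilon)$ on bounded time intervals, and uniformly over $t\ge0$ for exponentially incrementally input-to-state stable loops.

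## 1. Introduction

A neural network controller in a safety-critical system must keep the plant safe for as long as it runs. Jafarpour, Harapanahalli and Coogan (2023a) address this problem with three embedding systems, called global, hybrid and local. Their main theorem states that one trajectory of each yields boxes containing the reachable sets for all $t\ge0$, and that the three boxes are nested for ReLU networks. The theorem does not bound the excess of these boxes, which can grow exponentially for a stable linear loop (Section 7). We strengthen the one-sided containment to a two-sided guarantee that also covers all $t\ge0$.

**Related works.** Later embeddings capture first-order interactions between plant and controller (Jafarpour et al., 2023b) or let the shape of the set evolve (Harapanahalli and Coogan, 2025). Harapanahalli et al. (2023a) bound box widths through the contraction rate of the embedding, and Harapanahalli et al. (2023b) give sufficient conditions for forward invariance. Recent finite-horizon tools use Taylor models (Shen and Chou, 2026) or branch-and-bound (Akinwande et al., 2026).

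The closest guarantees come from the study of general Lipschitz systems. Puri, Borkar and Varaiya (1996) approximate a differential inclusion by a finite graph whose paths solve an $\varepsilon$-perturbed inclusion. We use this notion of backward error. Robust safety is also known to admit terminating verification procedures (Ratschan, 2014) and barrier certificates (Ratschan, 2018; Liu, 2022). The obstacle is cost. With time step $\tau$ and mesh $\rho$, a grid abstraction has an error bound of order $\tau+\rho/\tau$ (Beyn and Rieger, 2007). This calls for $\rho$ of order $\varepsilon^2$, hence $\varepsilon^{-2n}$ states. On finite horizons, boundary tracking and nonuniform grids reduce this work (Rieger, 2013; Rieger and Wawryk, 2023).

**Contributions.** For Lipschitz loops whose perturbed trajectories stay in a known box, we prove three results.

1. An all-time enclosure with backward error $\varepsilon$, together with a forward invariant set, can be computed in $O(\varepsilon^{-n-2-\delta})$ operations for disturbance-affine plants (Theorem 2). This improves on the exponent $2n$ for every $n\ge3$. The bound is smaller when the perturbed reachable set is thin.
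2. One finite computation gives enclosures at every $t\ge0$. Their error is $O(\varepsilon)$ on bounded time intervals, and uniformly in time under incremental stability (Theorem 3).
3. The number of network evaluations in Theorem 2 is worst-case optimal among deterministic point-evaluation methods (Theorem 4).

The dimension is fixed throughout, and the constants grow rapidly with it.

## 2. Notation and Mathematical Preliminaries

We write $\|\cdot\|$ for the $\ell_\infty$-norm, $\mathbb B$ for its closed unit ball, and $\operatorname{dist}$ and $d_H$ for the induced point-to-set and Hausdorff distances. A box is a product of compact intervals.

We use the following consequence of Tarski–Seidenberg quantifier elimination (Basu et al., 2006).

**Fact.** Fix the number of variables and the degree. The statement that a real polynomial is positive somewhere on a box is equivalent to a fixed Boolean combination of polynomial inequalities in its coefficients and the corners of the box. It can therefore be decided in $O(1)$ operations.

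An operation is a real arithmetic operation, a comparison, or a rounding to an integer. Evaluations of the network are counted separately, and an evaluation of the plant counts as one operation.

## 3. Problem Statement

Consider the closed loop
$$\dot x=f(x,\mathsf N(x),w)=:f^{\rm cl}(x,w),\qquad x(0)\in\mathcal X_0,\quad w(t)\in\mathcal W. \tag{1}$$
Here $\mathcal X_0\subset\mathbb R^n$ and $\mathcal W\subset\mathbb R^q$ are boxes, $f$ is locally Lipschitz, and $\mathsf N$ is a feed-forward network with Lipschitz activations.

Let $\mathcal R_\varepsilon(t)$ be the set of states reached at time $t$ by
$$\dot x=f^{\rm cl}(x,w)+\xi,\qquad x(0)\in\mathcal X_0+\varepsilon\mathbb B,\quad \|\xi(t)\|\le\varepsilon, \tag{2}$$
where $w$ and $\xi$ are piecewise continuous. Put $\mathcal R_\varepsilon=\bigcup_{t\ge0}\mathcal R_\varepsilon(t)$. Then $\mathcal R_0(t)$ is the true reachable set, and safety with respect to a set $\mathcal S$ means $\mathcal R_0\subseteq\mathcal S$. Given $\varepsilon\in(0,1]$, we seek a set between $\mathcal R_0$ and $\mathcal R_\varepsilon$.

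**Assumption A.** A box $\Omega$ and constants $L\ge1$ and $M$ are known such that $\mathcal R_\varepsilon\subset\operatorname{int}\Omega$ and, on $\Omega\times\mathcal W$,
$$\|f^{\rm cl}\|\le M,\qquad \|f^{\rm cl}(x,w)-f^{\rm cl}(x',w')\|\le L(\|x-x'\|+\|w-w'\|).$$

We replace $f^{\rm cl}$ by $F(x,w)=f^{\rm cl}(\pi(x),w)$, where $\pi$ clips each coordinate to $\Omega$. The two bounds then hold on $\mathbb R^n\times\mathcal W$. The trajectories of (2) are unchanged, since they never reach $\partial\Omega$.

Let $\nu$ be the least number of cubes of side $\varepsilon$ that cover $\mathcal R_\varepsilon$. Set $\kappa=0$ if $f$ is affine in $w$, and $\kappa=q$ otherwise. Fix $\delta>0$. Unless stated otherwise, constants, including $C$ and those in $O(\cdot)$, depend only on $n,q,\delta,L,M$ and upper bounds on the diameters of $\Omega$ and $\mathcal W$. The value of $C$ may change between occurrences.

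## 4. Local bounds for the closed-loop system

This section defines local linear inequalities for a barrier function. It then shows that, near the reachable set, they have an approximate solution that grows exponentially with the distance from that set.

Set $\eta=\varepsilon/(16L)$ and $d=1+\lceil(2n+6)/\delta\rceil$. Let $B_0$ be a sufficiently large constant, chosen after all other constants. Let $B\ge B_0$ be the least power of two for which
$$\sigma=B^{-d},\qquad h=B^{-d-1}\qquad\text{satisfy}\qquad (n+2)\,\sigma\log_2(1/h)\le\eta. \tag{3}$$
Then $h\le\sigma\le\eta$. Since $\log_2B\le B$, we also have $B=O(\varepsilon^{-1/(d-1)})$.

The points $j\in h\mathbb Z^n$ are *nodes*, and the cubes $j+[0,h]^n$ are *cells*.

**Velocities.** For a cell $c$, let $x_c$ be a point of $\eta\mathbb Z^n$ nearest to its center, so that $c\subseteq x_c+\eta\mathbb B$. If $\kappa=0$, let $\mathcal W_\eta$ be the vertex set of $\mathcal W$. Otherwise, let it be an $\eta$-net of $\mathcal W$ with $O(\varepsilon^{-q})$ points. Define
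$$\mathcal V_c=\{F(x_c,w)+2L\eta\,u:\ w\in\mathcal W_\eta,\ u\in\{-1,1\}^n\}.$$
For $x\in c$ and $x'\in c+\eta\mathbb B$, the Lipschitz bound gives
$$F(x,\mathcal W)\subseteq\operatorname{conv}\mathcal V_c\subseteq\operatorname{conv}F(x',\mathcal W)+4L\eta\mathbb B. \tag{4}$$
Every $v\in\mathcal V_c$ has $\|v\|\le M+1$.

**Barrier candidates.** Let $\psi(y)=\prod_i\max(0,1-|y_i|)$. For coefficients $\theta=(\theta_{j,\alpha})$, indexed by nodes $j$ and multi-indices $|\alpha|\le d$, define
$$V_\theta(x)=\sum_j\psi\Big(\frac{x-j}{h}\Big)\sum_{|\alpha|\le d}\theta_{j,\alpha}\Big(\frac{x-j}{h}\Big)^{\alpha}.$$
This is a partition-of-unity space in the sense of Melenk and Babuška (1996). The function $V_\theta$ is locally Lipschitz. On a cell $c$ it equals a polynomial $V^c_\theta$, which depends only on the vector $\theta_c$ of coefficients at the vertices of $c$.

Given a constant $H\ge1$, the *test vectors* of $c$ are the vectors $a$ representing the following linear functionals:

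- **(T1)** $\langle a,\theta\rangle=\pm\theta_i-HV_\theta(x)$, for $x\in c$ and $\theta_i$ an entry of $\theta_c$;
- **(T2)** $\langle a,\theta\rangle=h\big(\nabla V^c_\theta(x)\cdot v+(2H+1)V_\theta(x)\big)$, for $x\in c$ and $v\in\mathcal V_c$;
- **(T3)** $\langle a,\theta\rangle=V_\theta(x)$, for $x\in c\cap\mathcal X_0$.

After rescaling $c$ to the unit cube, the entries of $a$ are polynomials of bounded degree with bounded coefficients. Hence $\|a\|_2\le A$ for a constant $A\ge1$.

**Theorem 1 (Comparison function).** *Under Assumption A, let $\varrho(x)=\operatorname{dist}(x,\mathcal R_{\varepsilon/2})$. For a suitable constant $H$, there exist a function $\Phi\ge1$ and coefficients $\theta^\circ$ such that:*

*(i) if $\varrho(x)<8\eta$, then $x\in\mathcal R_\varepsilon$;*

*(ii) $e^{-1}\le\Phi e^{-\varrho/\sigma}\le e$, $\ \theta^\circ_{j,0}=\Phi(j)$, and $|\theta^\circ_{j,\alpha}|\le C\Phi(j)$;*

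*(iii) $\langle a,\theta^\circ\rangle\le C$ for every test vector $a$ of every cell on which $\varrho\le2\eta$.*

**Proof.** For (i), write $x=y+\Delta$ with $y\in\mathcal R_{\varepsilon/2}$ and $\|\Delta\|\le\varepsilon/(2L)$. Translate a trajectory ending at $y$ by $\Delta$. This adds at most $\varepsilon/2$ to both the initial perturbation and the velocity perturbation. Thus $x\in\mathcal R_\varepsilon$.

For (ii), put $\varphi=e^{\varrho/\sigma}$. Fix a smooth probability density $\chi$ supported in $\mathbb B$, and define
$$\Phi(x)=\int\varphi(x-\sigma y)\chi(y)\,dy,\qquad \theta^\circ_{j,\alpha}=\frac{h^{|\alpha|}}{\alpha!}\,\partial^\alpha\Phi(j).$$
Since $\varrho$ is 1-Lipschitz, $e^{-1}\varphi\le\Phi\le e\varphi$. Moving the derivatives onto $\chi$ gives
$$|\partial^\alpha\Phi|\le C\sigma^{-|\alpha|}\Phi,\qquad|\alpha|\le d+1. \tag{5}$$
This proves (ii). It also shows that $\Phi$ varies by a factor of at most $e^3$ on each cell.

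For (iii), we first estimate the derivative of $\varrho$. Suppose $\varrho$ is differentiable at $x$ and $\varrho(x)>0$. Let $y$ be a nearest point of $\overline{\mathcal R_{\varepsilon/2}}$, and put $u=(x-y)/\varrho(x)$. For fixed $w\in\mathcal W$, the set $\mathcal R_{\varepsilon/2}$ is forward invariant under the field $F(\cdot,w)+\frac\varepsilon2u$. By continuous dependence, so is its closure. As $\tau\downarrow0$,
$$\varrho(x+\tau F(x,w))\le\big\|x-y-\tfrac{\tau\varepsilon}{2}u\big\|+\tau L\varrho(x)+o(\tau).$$
Hence $\nabla\varrho(x)\cdot F(x,w)\le L\varrho(x)-8L\eta$.

Now let $\varrho\le2\eta$ on $c$, and let $v\in\mathcal V_c$. On $c+\sigma\mathbb B$ we have $\varrho\le3\eta$. By (4) and $\|\nabla\varrho\|_1\le1$, almost every point of this set with $\varrho>0$ satisfies
$$\nabla\varrho\cdot v\le3L\eta-8L\eta+4L\eta\le-\eta.$$
Where $\varrho=0$, its gradient vanishes whenever it exists. In both cases $\nabla\varphi\cdot v\le-(\eta/\sigma)(\varphi-1)$. Averaging gives
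$$\nabla\Phi\cdot v\le-\frac\eta\sigma(\Phi-1)\quad\text{on }c. \tag{6}$$

Let $Q_j$ be the degree-$d$ Taylor polynomial of $\Phi$ at a vertex $j$ of $c$. By (5), on $c$,
$$|Q_j-\Phi|+h\|\nabla Q_j-\nabla\Phi\|_1\le C(h/\sigma)^{d+1}\Phi=Ch\Phi.$$
The polynomial $V^\circ=V^c_{\theta^\circ}$ is an average of the $Q_j$ whose weights have gradients of size $O(1/h)$. Therefore
$$|V^\circ-\Phi|\le C_1h\Phi,\qquad\|\nabla V^\circ-\nabla\Phi\|_1\le C_1\Phi \tag{7}$$
for a constant $C_1$. For large $B_0$, this implies $\Phi/2\le V^\circ\le2\Phi$ on $c$.

By (ii), we can choose $H$, depending only on $n$ and $d$, so that $\|\theta^\circ_c\|\le HV^\circ$ on $c$. The functionals (T1) are then nonpositive at $\theta^\circ$. The functionals (T3) are at most $2e$, because $\varrho=0$ on $\mathcal X_0$.

For (T2), put $C_2=C_1(M+1)+2(2H+1)$. By (3), $\eta/\sigma\ge C_2$ when $B_0$ is large. Then (6) and (7) give
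$$\nabla V^\circ\cdot v+(2H+1)V^\circ\le-C_2(\Phi-1)+C_2\Phi=C_2.\qquad\blacksquare$$

**Remark.** Perturbing the dynamics and then smoothing is a known device. It appears in Krylov's method for Bellman equations (see Barles and Jakobsen, 2002) and in converse barrier theorems. Here $\Phi$ is used only in the analysis and is never computed.

## 5. Reachability of the closed-loop system over unbounded horizons

Theorem 1(iii) holds only near a set that we do not know. The algorithm must therefore find the domain of the barrier together with its coefficients. It tries to keep the barrier high on the boundary of its current domain, and enlarges the domain at a node only after $B$ attempts there.

Set
$$m=2(d+1)(n+1)-1,\qquad\Theta=6H+1,\qquad\gamma=\frac{h}{m2^{m+1}A^2}.$$
The algorithm stores a finitely supported vector $r$ and uses the coefficients $\theta_i=r_i^m$. Note that $m$ is odd. Each node is *open* or *closed*, and a cell is *active* if it has an open vertex.

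> **Algorithm 1: All-time enclosure of (1)**
>
> 1. Set $r=0$. Open the vertices of every cell that meets $\mathcal X_0$. All other nodes are closed.
> 2. Apply the following rules, in any order, until neither applies.
>    - **Raise.** If a closed vertex $j$ of an active cell has $\theta_{j,0}<\Theta$, add $1$ to $r_{j,0}$. If this is the $B$th raise at $j$, open $j$.
>    - **Correct.** If an active cell $c$ has a test vector with $\langle a,\theta\rangle>h(1+\|\theta_c\|)$, find a test vector of $c$ with $\langle a,\theta\rangle\ge\frac h2(1+\|\theta_c\|)$. Replace $r$ by $r-\gamma a$.
> 3. Return the union $\mathcal U$ of the active cells and the set $\mathcal Z=\{x\in\mathcal U:V_\theta(x)\le2\}$.

The correction is a relaxation step (Agmon, 1954) with the link function of the $p$-norm perceptron (Grove et al., 2001). The local accounting of work is in the spirit of Andersen et al. (2006).

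**Theorem 2 (All-time enclosure with backward error).** *Under Assumption A, Algorithm 1 terminates, and the following hold.*

*(i) The set $\mathcal Z$ contains $\mathcal X_0$ and is forward invariant for (1) under every disturbance.*

*(ii) $\mathcal R_0\subseteq\mathcal Z\subseteq\mathcal U\subseteq\mathcal R_\varepsilon$.*

*(iii) The algorithm can be implemented deterministically with $O(\nu)$ evaluations of $\mathsf N$ and $O(\nu\,\varepsilon^{-2-\kappa-\delta})$ operations. In particular, $O(\varepsilon^{-n-2-\delta})$ operations suffice if $f$ is affine in $w$.*

**Proof.** At any stage, let $E$ be the set of open nodes and $J$ the number of corrections made. Let $E_0$ be the initial set of open nodes.

*Step 1: the work is bounded in terms of $|E|$.* Define
$$\Psi(r)=\frac1{m+1}\sum_ir_i^{m+1}.$$
This function is convex and nonnegative, and its gradient is $\theta$. A raise increases it by at most $(\Theta^{1/m}+1)^m\le2^m\Theta$. There have been at most $3^nB|E|$ raises.

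A correction changes each coordinate by at most $\gamma A\le1$. Along this step, the second derivative of $\Psi$ in an affected coordinate is at most
$$m(1+|r_i|)^{m-1}\le m2^m(1+\|\theta_c\|).$$
Taylor's theorem gives
$$\Psi(r-\gamma a)-\Psi(r)\le(1+\|\theta_c\|)\Big(-\frac{\gamma h}2+\frac{m2^m\gamma^2A^2}2\Big)\le-\frac{\gamma h}4.$$
Thus, at every stage,
$$\Psi(r)+\frac{\gamma h}4J\le CB|E|. \tag{8}$$

*Step 2: every open node satisfies $\varrho\le\eta$.* This holds initially, since $\varrho\le h$ on $E_0$. Suppose it holds before some node is opened, and consider the state just after that opening.

All corrections so far took place in cells on which $\varrho\le\eta+h\le2\eta$, so Theorem 1(iii) applies to them. By Theorem 1(i), all previously open nodes lie in $\Omega$. Hence $|E|\le Ch^{-n}$, and (8) gives
$$\|r\|^{m+1}\le CBh^{-n}\le Ch^{-n-1}=CB^{(m+1)/2}.$$
In other words, $\|r\|\le C\sqrt B$.

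Write $\Phi(E)=\sum_{j\in E}\Phi(j)$. We estimate $\langle r,\theta^\circ\rangle$ in two ways. The vector $r$ is supported at nodes within distance $h$ of $E$, so Theorem 1(ii) gives
$$\langle r,\theta^\circ\rangle\le C\sqrt B\,\Phi(E). \tag{9}$$
On the other hand, a raise at $j$ adds $\Phi(j)>0$ to this pairing, and every node of $E\setminus E_0$ was raised $B$ times. A correction subtracts at most $C\gamma$. Using (8) and $\Phi\le e^2$ on $E_0$, we obtain
$$\langle r,\theta^\circ\rangle\ge B\,\Phi(E\setminus E_0)-C\gamma J\ge B\,\Phi(E)-\frac{CB|E|}{h}. \tag{10}$$

For large $B_0$, the factor $C\sqrt B$ in (9) is at most $B/2$. Combining (9) and (10) yields $\Phi(E)\le C|E|/h\le Ch^{-n-1}$. The newly opened node $j$ therefore satisfies
$$e^{\varrho(j)/\sigma}\le e\,\Phi(j)\le h^{-n-2},$$
again for large $B_0$. By (3), $\varrho(j)\le\eta$. This completes the induction.

It follows that $|E|$ stays bounded, so the algorithm terminates by Step 1. Also $\varrho\le2\eta$ on every active cell, so $\mathcal U\subseteq\mathcal R_\varepsilon$.

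*Step 3: invariance.* Let $V=V_\theta$ at termination, and take $B_0$ large enough that $h\le1/(4H)$. Every test vector of an active cell $c$ now satisfies $\langle a,\theta\rangle\le h(1+\|\theta_c\|)$. From (T1),
$$1+\|\theta_c\|\le2(1+HV(x)),\qquad x\in c. \tag{11}$$
Inserting (11) into the inequality for (T2) and using (4) gives
$$\nabla V^c_\theta(x)\cdot F(x,w)\le2-V(x),\qquad x\in c,\ w\in\mathcal W. \tag{12}$$
Inserting (11) into the inequality for (T3) gives $V\le2h(1+HV)$ on $\mathcal X_0$. Thus $V\le4h\le1$ there, and $\mathcal X_0\subseteq\mathcal Z$.

A point $x\in\partial\mathcal U$ belongs to an active cell $c$ and to an inactive cell. These cells share a vertex $j$, which must be closed. Since no raise applies, $\theta_{j,0}\ge6H+1$. By (11), $V(x)\ge3$. Consequently, the function $g$ equal to $\min(V,3)$ on $\mathcal U$ and to $3$ elsewhere is continuous, and $\mathcal Z=\{g\le2\}$.

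Suppose a trajectory leaves $\mathcal Z$. Then there are $t_0<t_1$ with $g(x(t_0))=2$ and $2<g(x(t))<3$ on $(t_0,t_1]$. On this interval $x(t)\in\mathcal U$ and $g=V$.

For each active cell $c$, the Lipschitz functions $V(x(t))$ and $V^c_\theta(x(t))$ agree on $\{t:x(t)\in c\}$. Their derivatives therefore agree almost everywhere on that set. By (12), $g(x(t))$ is nonincreasing on $[t_0,t_1]$, a contradiction. This proves (i) and, with Step 2, also (ii).

*Step 4: cost.* By the Fact in Section 2, we can decide whether a correction applies to a given cell in $O(\varepsilon^{-\kappa})$ operations.

Suppose one applies. In coordinates rescaled to the unit cube, the violated functional is $C\|\theta_c\|$-Lipschitz in the point $x$. Repeated bisection, again using the Fact, finds a box of side at most $h/(2C)$ containing a violating point in $O(\log(1/h))$ operations. Any corner of this box gives the required test vector.

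Keep a queue of the active cells that are new or whose data have changed since their last inspection. Each application of a rule adds $O(1)$ cells to the queue. Store all data in balanced search trees. By (8), $J=O(B|E|h^{-2})$. By Step 2, $|E|=O(\nu(\varepsilon/h)^n)$. The total cost is therefore
$$O\big(\nu(\varepsilon/h)^n\,Bh^{-2}\,\varepsilon^{-\kappa}\log(1/h)\big).$$
Now $B$ and $\log(1/h)$ are $O(\varepsilon^{-1/(d-1)})$, and $1/h=O(\varepsilon^{-1-2/(d-1)})$. The cost is thus $O(\nu\varepsilon^{-2-\kappa-(2n+6)/(d-1)})$, which is within the stated bound by the choice of $d$.

The network is evaluated once for each distinct point $x_c$ of an active cell. These points belong to $\eta\mathbb Z^n$ and lie within $\eta$ of $\mathcal R_\varepsilon$, so there are $O(\nu)$ of them. $\blacksquare$

To resolve the enclosure in time, we adjoin a clock that maps the half-line into a bounded interval. Fix $\lambda\in(0,1]$ and apply Algorithm 1 to
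$$\dot x=f^{\rm cl}(x,w),\qquad\dot z=-\lambda z,\qquad(x(0),z(0))\in\mathcal X_0\times\{1\}. \tag{13}$$
Call the resulting union of cells $\widehat{\mathcal U}$, and define
$$\mathcal U(t)=\{x:(x,e^{-\lambda t})\in\widehat{\mathcal U}\}.$$

We call the loop *exponentially incrementally input-to-state stable*, with rate $\lambda$ and gain $\Gamma$, if
$$\|x(t)-y(t)\|\le\Gamma\Big(e^{-\lambda t}\|x(0)-y(0)\|+\sup_{s\le t}\|\xi(s)\|\Big) \tag{14}$$
for all solutions in $\Omega$ of $\dot x=f^{\rm cl}(x,w)+\xi$ and $\dot y=f^{\rm cl}(y,w)$ with the same disturbance $w$.

**Theorem 3 (Time-resolved enclosures).** *Under Assumption A, the family $\mathcal U(t)$, $t\ge0$, is computed in $O(\nu\varepsilon^{-3-\kappa-\delta})$ operations, with a constant that also depends on $\lambda$. It has the following properties.*

*(i) $\mathcal R_0(t)\subseteq\mathcal U(t)\subseteq\mathcal R_\varepsilon$ for every $t\ge0$.*

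*(ii) For each $T$ there is $C_T$, independent of $\varepsilon$, such that $d_H(\mathcal U(t),\mathcal R_0(t))\le C_T\varepsilon$ for $t\in[0,T]$.*

*(iii) If (14) holds, then*
$$\sup_{t\ge0}d_H(\mathcal U(t),\mathcal R_0(t))\le\Gamma\big(2+M/\lambda^2\big)\,\varepsilon.$$

**Proof.** An $\varepsilon$-perturbed clock satisfies $|z(s)-e^{-\lambda s}|\le\varepsilon/\lambda$. Hence (13) satisfies Assumption A on $\Omega\times[-3/\lambda,3/\lambda]$, with velocity bound $\max(M,3)$. Its covering number is $O(\nu/\varepsilon)$. Theorem 2 gives the cost and the inclusions
$$\mathcal R_0(t)\subseteq\mathcal U(t)\subseteq\bigcup\big\{\mathcal R_\varepsilon(s):\ s\ge0,\ |e^{-\lambda s}-e^{-\lambda t}|\le\varepsilon/\lambda\big\}. \tag{15}$$
This proves (i).

For (ii), we may assume $\varepsilon\le\lambda e^{-\lambda T}/2$, since the diameter of $\Omega$ handles larger $\varepsilon$. The times $s$ in (15) then satisfy
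$$|s-t|\le2e^{\lambda T}\varepsilon/\lambda^2\le1/\lambda.$$
Grönwall's inequality gives $\mathcal R_\varepsilon(s)\subseteq\mathcal R_0(s)+(1+s)e^{Ls}\varepsilon\mathbb B$. Since $d_H(\mathcal R_0(s),\mathcal R_0(t))\le M|s-t|$, the claim follows.

For (iii), inequality (14) gives $\mathcal R_\varepsilon(s)\subseteq\mathcal R_0(s)+2\Gamma\varepsilon\mathbb B$ for all $s$.

Next, take a trajectory $x$ of (1) with disturbance $w$, and fix $\tau>0$. Let $y$ start at $x(0)$ with disturbance $w(\tau+\cdot)$. Since $\|x(\tau)-x(0)\|\le M\tau$, (14) gives
$$\|x(t+\tau)-y(t)\|\le\Gamma M\tau e^{-\lambda t}.$$
Every trajectory $y$ of (1) arises in this way, by prepending a constant disturbance on $[0,\tau)$. Hence $d_H(\mathcal R_0(t+\tau),\mathcal R_0(t))\le\Gamma M\tau e^{-\lambda t}$. Summing over finer and finer partitions yields
$$d_H(\mathcal R_0(s),\mathcal R_0(t))\le\frac{\Gamma M}{\lambda}\,|e^{-\lambda s}-e^{-\lambda t}|.$$
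Together with (15), this proves (iii). $\blacksquare$

**Remarks.**

(i) **(Comparison with interval embeddings)** Intersecting $\mathcal U(t)$ with any valid enclosure preserves all three properties in Theorem 3. In particular, we may intersect with the global, hybrid and local boxes of Jafarpour et al. (2023a). The interval hull of the result lies inside each of those boxes. Its endpoints differ from those of the exact interval hull by at most the errors in Theorem 3.

(ii) **(Completeness)** If $\mathcal R_\varepsilon\subseteq\mathcal S$, then $\mathcal U\subseteq\mathcal S$, and $\mathcal Z$ certifies safety for all time. If $\mathcal U\not\subseteq\mathcal S$, then a perturbation of size at most $\varepsilon$ makes the loop unsafe. Neither conclusion requires stability.

(iii) **(Computational complexity)** No horizon appears in Theorem 2. Its mesh is $\varepsilon^{1+O(\delta)}$, compared with $\varepsilon^2$ for a grid abstraction. The cost is still exponential in $n$, so interval embeddings remain much cheaper whenever their boxes suffice.

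## 6. Optimality of the number of network evaluations

The bound $O(\nu)$ is attained for every integer growth exponent of $\nu$ between $1$ and $n$.

**Theorem 4 (Lower bound).** *Let $1\le k\le n$ and $0<\varepsilon\le1/32$. There are a disturbance-affine plant and boxes $\mathcal X_0,\mathcal W$ with the following properties.*

*(i) The zero network satisfies Assumption A with $\Omega=[-2,2]^n$, $L=2$ and $M=3$, and its covering number $\nu$ is of order $\varepsilon^{-k}$.*

*(ii) Suppose a deterministic algorithm accesses $\mathsf N$ only by point evaluations, and returns a set between $\mathcal R_0$ and $\mathcal R_\varepsilon$ for every ReLU network satisfying Assumption A with these data. Then it makes at least $\lfloor1/(16\varepsilon)\rfloor^k$ evaluations on the zero network.*

**Proof.** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$, and let $\pi_0$ clip to $[0,1]^k$. Take
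$$\dot y=u+w+\pi_0(y)-y,\qquad\dot z=-z,\qquad\mathcal X_0=\{0\},\qquad\mathcal W=[-\varepsilon,\varepsilon]^k.$$
If the network vanishes whenever $y\notin[0,1]^k$, then
$$\mathcal R_\varepsilon\subseteq[-2\varepsilon,1+2\varepsilon]^k\times[-\varepsilon,\varepsilon]^{n-k}.$$
For the zero network, $\mathcal R_0\supseteq[0,1]^k\times\{0\}$. This proves (i).

The cube $[0,1]^k$ contains $\lfloor1/(16\varepsilon)\rfloor^k$ disjoint open cubes of side $16\varepsilon$. Suppose the algorithm makes fewer queries on the zero network. Then one of these cubes, with center $y^\circ$, contains the $y$-component of no query. Define
$$b(y)=\max(0,8\varepsilon-\|y-y^\circ\|),\qquad\mathsf N_i(x)=\max\big(-b(y),\min(y_i-y^\circ_i,\,b(y))\big).$$
This is a 1-Lipschitz ReLU network, bounded by $4\varepsilon$, that vanishes outside the unqueried cube. It satisfies Assumption A with the same data and answers all queries with zero. The algorithm therefore returns the same set, which contains $(y^\circ,0)$.

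When $\|y-y^\circ\|\le4\varepsilon$, we have $\mathsf N(x)=y-y^\circ$. There, every solution of (2) satisfies
$$\tfrac{d}{dt}\|y-y^\circ\|\ge\|y-y^\circ\|-2\varepsilon\quad\text{almost everywhere}.$$
This distance starts at $7\varepsilon$ or more, so it cannot reach zero. Thus $(y^\circ,0)\notin\mathcal R_\varepsilon$, a contradiction. $\blacksquare$

## 7. An analytical example

Consider $\dot x_1=x_2$ and $\dot x_2=u+w$, with $\mathcal X_0=\{0\}$, $\mathcal W=[-1,1]$, and
$$\mathsf N(x)=\mathrm{ReLU}(-x_1-x_2)-\mathrm{ReLU}(x_1+x_2)=-x_1-x_2.$$
The global, hybrid and local embeddings all bound the closed-loop velocity over each face of the current box. For any such embedding, the half-widths $a_1,a_2$ satisfy
$$\dot a_1\ge a_2,\qquad\dot a_2\ge a_1-a_2+1.$$
Let $\beta=(\sqrt5-1)/2$, so that $1-\beta=\beta^2$. Then $S=a_1+\beta a_2$ satisfies $\dot S\ge\beta(S+1)$, and hence $S(t)\ge e^{\beta t}-1$. The boxes diverge even with exact network bounds. Partitioning the initial set cannot help, because it is a single point.

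The closed-loop eigenvalues are $(-1\pm i\sqrt3)/2$. Assumption A therefore holds for a sufficiently large box, and (14) holds with $\lambda=1/2$. Theorem 3 gives enclosures with error $O(\varepsilon)$ at all times.

## 8. Conclusions

For Lipschitz control loops whose perturbed trajectories stay in a known box, we computed all-time enclosures with a prescribed backward error and a worst-case optimal number of network evaluations. Under incremental stability, the time-resolved enclosures are also uniformly accurate in Hausdorff distance. The results are theoretical, and the algorithm has not been tested numerically. For disturbance-affine plants, a factor $\varepsilon^{-2-\delta}$ separates the operation count of Theorem 2 from the lower bound. Closing this gap remains open.
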